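\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\Ker}{Ker}

\title{A short proof of the sparsity inequalities for the\\
Transductive LASSO and Dantzig Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Alquier and Hebiri \cite{AH09} concerns a two-step method for sparse
linear regression. A Dantzig Selector predicts the labels of all the design points, and a
LASSO or a second Dantzig Selector is then fitted to these predictions. We give one short proof
for both estimators. The first estimator has zero residual in the second problem, so the second
step cannot increase the $\ell_1$ norm. This removes the separate cone argument for the LASSO,
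the stronger design assumption that it requires, and any lower bound on the penalty.
The printed theorem needs a correction: its first tuning parameter is too small, and we give
counterexamples. Our argument recovers all four printed bounds under the inequality that the
original proof takes for granted. When that one parameter is raised to the noise level, the
result is unconditional, with better constants for the LASSO and larger ones for the Dantzig
Selector.
\end{abstract}

\tableofcontents

\section{Introduction}

Labels are often more costly than covariates, so a regression sample may come with many
unlabeled points. Predicting the response at these particular points is the transductive problem
of Vapnik \cite{Vapnik}. We study it in the linear model
$$
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),
$$
where $X$ is a deterministic $n\times p$ matrix whose columns satisfy $X_j'X_j=n$, and $p$ may
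exceed $n$. Appending the unlabeled points as rows to $X$ gives an $m\times p$ matrix $Z$, and
the target is $Z\beta^*$. Let $S$ be the support of $\beta^*$, let $s=|S|$, and let $u_S$ be the
vector $u$ with its coordinates outside $S$ set to zero. We fix $0<\eta<1$ and write
$$
G=X'X,\qquad L=\sigma\sqrt{2n\log(p/\eta)}.
$$

The LASSO \cite{Tib} and the Dantzig Selector \cite{CT} satisfy sparsity inequalities, that is,
prediction bounds of order $\sigma^2s\log(p)/n$; see \cite{BTW,BRT}. The proofs place the error
in a cone on which the design is assumed to be well conditioned. For the Dantzig Selector this is
immediate, because its $\ell_1$ norm is at most that of $\beta^*$ \cite{CT}. The same is true of
least squares over the $\ell_1$ ball of radius $\|\beta^*\|_1$ \cite[Chapter 11]{HTW}. For the
penalized LASSO, one takes a penalty $\mu$ above the noise level $\rho$, absorbs the noise into
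the penalty, and obtains a wider cone, with constant $(\mu+\rho)/(\mu-\rho)$. The shortest form of
this argument that we know starts from the first-order conditions \cite{KLT,SZ}; see
\cite[Theorems 1.3.1 and 1.3.2]{vdG}.

Transductive versions of both estimators were introduced in \cite{AH09}. Theorem~4.1 there, the
main result, treats the two-step method and follows the pattern just described: it has one proof
for the Dantzig Selector, with cone constant $1$, and another for the LASSO, with cone constant
$5$. The later article \cite{AH12} allows general preliminary estimators, and \cite{BDGP} analyzes
a one-step transductive LASSO with random design. Our theorem numbers and corrections refer to
\cite{AH09} only; we have not checked the two-step results of \cite{AH12}.

The point of this paper is that the second step is not a generic LASSO problem. Its responses are
fitted exactly by the preliminary estimator $b$. Hence either second-step estimator $\beta$
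satisfies
$$
\|\beta\|_1\leq\|b\|_1,
$$
whatever its tuning parameter. If $\|b\|_1\leq\|\beta^*\|_1$, both errors therefore lie in the
narrow cone, and there is no noise to absorb. The simplification comes from this comparison
with $b$. The other ingredients are standard; they are credited and proved where they are used.

Section~\ref{prelim} describes the two programs and the design assumption. Section~\ref{easy}
covers the one-step theorems of \cite{AH09}, which follow from the same lemma as the main one.
Section~\ref{hard} states the main theorem and explains the correction. After a brief conclusion,
Section~\ref{proofs} contains all the proofs; that of the main theorem consists of
Sections~\ref{seclemma} and~\ref{secmain}.

\section{Preliminaries}
\label{prelim}

Each estimator below is built from a positive semidefinite $p\times p$ matrix $M$, a preliminary
estimate $b\in\mathbb R^p$, and a diagonal matrix $\Xi$ of positive weights. We put
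$$
|u|=\|\Xi u\|_1,\qquad W=\sum_{j\in S}\Xi_{jj}^2 .
$$
In the main theorem $\Xi=I$, so that $|u|=\|u\|_1$ and $W=s$.

\begin{dfn}
\label{programs}
For $\mu,\lambda>0$, a LASSO $\hat\beta$ and a Dantzig Selector $\tilde\beta$ are any solutions of
\begin{align}
\hat\beta&\in\arg\min_\beta\ \bigl\{(\beta-b)'M(\beta-b)+2\mu|\beta|\bigr\},\label{lasso}\\
\tilde\beta&\in\arg\min_\beta\ \bigl\{|\beta|:\ \|\Xi^{-1}M(b-\beta)\|_\infty\leq\lambda\bigr\}.
\label{ds}
\end{align}
\end{dfn}

The first-order conditions for \eqref{lasso} say that $g=M(b-\hat\beta)$ satisfies
\begin{equation}
\label{kkt}
\|\Xi^{-1}g\|_\infty\leq\mu,\qquad \hat\beta'g=\mu|\hat\beta|.
\end{equation}
Theorem~4.1 of \cite{AH09} writes the LASSO in the dual form of \cite{OPT}. The following known
fact translates between the two forms.

\begin{prop}
\label{dual}
The set of minimizers of $\beta'M\beta$ subject to $\|\Xi^{-1}M(b-\beta)\|_\infty\leq\mu$ is
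$\hat\beta+\Ker M$.
\end{prop}

Our prediction bounds thus hold for every solution of the dual form, and so do our $\ell_1$
bounds if $M$ is invertible. If $M$ is singular, the set of dual solutions is unbounded. An
$\ell_1$ bound must then be read as a statement about solutions of \eqref{lasso}, as it is in the
proof in \cite{AH09}.

The design assumption is a restricted eigenvalue condition \cite{BRT}.

\begin{description}
\item[Assumption $H(M,x)$:] for some $c>0$, the inequality
$\alpha'M\alpha\geq cn\|\alpha_S\|_2^2$ holds on the cone
$\{\alpha:\ |\alpha_{S^c}|\leq x|\alpha_S|\}$.
\end{description}
When $\Xi=I$ we call it $H'(M,x)$, as in \cite{AH09}. A constant $c$ that is valid for one value
of $x$ is valid for all smaller values.

\section{The case of equal kernels}
\label{easy}

\subsection{Definition of the estimators}

Let $A$ be a matrix with $\Ker A=\Ker X$, and let $G^-$ be any matrix with $GG^-G=G$. The one-step
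estimators of $A\beta^*$ are obtained from Definition~\ref{programs} with
$$
M=A'A,\qquad b=G^-X'Y,\qquad \Xi_{jj}^2=\xi_j(A):=\tfrac1n\,[MG^-M]_{jj}.
$$
We use the weights $\xi_j^{1/2}(A)$ both in the cone and in the objective of \eqref{ds}. These are
the conventions of the proofs in \cite{AH09}; the definitions printed there have weights
$\xi_j(M)$ in the cone and no weights in that objective.

\subsection{Theoretical results}

\begin{thm}
\label{onestep}
Take $\mu=\lambda=2L$. With probability at least $1-\eta$,
$$
\|A(\beta-\beta^*)\|_2^2\leq C_1\frac{\sigma^2W}{c}\log\frac p\eta,\qquad
\|\Xi(\beta-\beta^*)\|_1\leq C_2\frac{\sigma W}{c}\sqrt{\frac{\log(p/\eta)}{n}}
$$
in each of the following cases:
\begin{itemize}
\item $\beta=\hat\beta$, $H(M,3)$ holds, and $(C_1,C_2)=(32,16\sqrt2)$;
\item $\beta=\tilde\beta$, $H(M,1)$ holds, and $(C_1,C_2)=(72,12\sqrt2)$.
\end{itemize}
\end{thm}

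This gives Theorems~3.3 and~3.4 of \cite{AH09}, whose constants are $(72,24\sqrt2)$ and
$(72,12\sqrt2)$. Here $|b|$ is not controlled, and our proof is just a compact form of the known
arguments of \cite{BRT,KLT}.

\section{The general case}
\label{hard}

\subsection{The two-step estimators}

We now drop the condition on the kernels. The preliminary estimator is an ordinary Dantzig
Selector,
\begin{equation}
\label{pilot}
b\in\arg\min_\beta\ \bigl\{\|\beta\|_1:\ \|X'(Y-X\beta)\|_\infty\leq\lambda_1\bigr\}.
\end{equation}
The Transductive LASSO $\hat\beta$ and the Transductive Dantzig Selector $\tilde\beta$ are fitted
to the responses $Zb$. They are given by Definition~\ref{programs} with this $b$ and
$$
M=\frac nm Z'Z,\qquad \Xi=I,\qquad \lambda=\lambda_2 .
$$
As in \cite{AH09}, the labeled points are assumed to resemble the whole design:
\begin{equation}
\label{rep}
\|(G-M)u\|_\infty\leq L/10\qquad\text{whenever }\|u\|_1\leq\|\beta^*\|_1 .
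\end{equation}

\subsection{The main theorem}

\begin{thm}
\label{main}
Assume $H'(M,1)$ and \eqref{rep}. Let $\lambda_1,\lambda_2,\mu>0$ and put
$\rho=\lambda_1+\frac65L$. On an event of probability at least $1-\eta$, the following holds.
If $\lambda_1\geq L$, or more generally if
\begin{equation}
\label{norm}
\|b\|_1\leq\|\beta^*\|_1,
\end{equation}
then both $\beta=\tilde\beta$, with $r=\rho+\lambda_2$, and $\beta=\hat\beta$, with
$r=\max(\rho,\mu)$, satisfy
$$
\frac1m\|Z(\beta-\beta^*)\|_2^2\leq C_1\frac{\sigma^2s}{nc}\log\frac p\eta,\qquad
\|\beta-\beta^*\|_1\leq C_2\frac{\sigma s}{c}\sqrt{\frac{\log(p/\eta)}{n}},
$$
where $C_1=8(r/L)^2$ and $C_2=4\sqrt2\,r/L$.
\end{thm}

The parameters in \cite[Theorem~4.1]{AH09} are $\lambda_1=\lambda_2=L/10$ and $\mu=2L$. Keeping
these values of $\lambda_2$ and $\mu$, we get the following constants, rounded up.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
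\cline{2-6}
\multicolumn{1}{c|}{} & \multicolumn{2}{c|}{Dantzig} & \multicolumn{3}{c|}{LASSO}\\
\multicolumn{1}{c|}{} & $C_1$ & $C_2$ & $C_1$ & $C_2$ & assumption\\
\hline
claimed in \cite{AH09} & 16 & 8 & 88 & 54 & $H'(M,5)$\\
$\lambda_1=L/10$, given \eqref{norm} & 15.68 & 7.92 & 32 & 11.32 & $H'(M,1)$\\
$\lambda_1=L$, unconditional & 42.32 & 13.02 & 38.72 & 12.45 & $H'(M,1)$\\
\hline
\end{tabular}
\end{center}

\begin{rmk}
For the LASSO, the standard argument gives the cone constant $(\mu+\rho)/(\mu-\rho)=33/7$ in the
second row, which accounts for $H'(M,5)$. In the third row $\mu=2L$ is below $\rho=2.2L$, and that
argument does not apply. Theorem~\ref{main} allows every $\mu>0$.
\end{rmk}

\subsection{Why a correction is needed}

The proof in \cite{AH09} deduces \eqref{norm} from the definition of $b$. This requires $\beta^*$
to be feasible in \eqref{pilot}, that is, $\|X'\varepsilon\|_\infty\leq\lambda_1$. But the
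available bound on the noise is $L$, while $\lambda_1=L/10$. No other proof can fill this gap.

\begin{prop}
\label{counter}
The examples in the following assertions satisfy $H'(M,5)$, and they satisfy \eqref{rep} with
left-hand side zero.
\begin{enumerate}
\item[(i)] For every small enough $\eta$, there is an example in which all four bounds of
\cite[Theorem~4.1]{AH09} fail with probability greater than $\eta$.
\item[(ii)] For every small enough $\eta$ and every common value $\lambda_1=\lambda_2>0$, there is
an example in which the Dantzig bound with $C_1=16$ fails with probability greater than $\eta$.
\item[(iii)] For $\lambda_1=\lambda_2=L/10$ and any fixed $\eta$ and $C_1$, there are orthogonal
designs with $s=1$ for which the Dantzig prediction bound fails with probability tending to one as
$p\to\infty$.
\end{enumerate}
\end{prop}

So the second row of the table is the printed conclusion with its missing hypothesis made explicit,
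and the third row removes that hypothesis by changing $\lambda_1$ alone. In the third row the two
LASSO bounds are stronger than the printed ones, while the two Dantzig constants are larger.
By (ii), no other common value of $\lambda_1$ and $\lambda_2$ restores the printed statement. We do
not know whether some choice with $\lambda_1\neq\lambda_2$ gives the constants $16$ and $8$
unconditionally.

\section{Conclusion}

A LASSO or a Dantzig Selector fitted to the predictions of a preliminary estimator inherits the
bound on its $\ell_1$ norm. Once $\lambda_1$ is at the noise level, this gives the sparsity
inequalities for both transductive estimators under one design assumption and for all second-step
parameters. The proof also applies to $b$ itself, with $r=\rho$. These bounds therefore show that
the second step preserves the guarantee of the first; they do not explain the improvement seen in
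the simulations of \cite{AH09}.

\section{Proofs}
\label{proofs}

The upper bounds use one probabilistic fact. A standard normal variable exceeds $t\geq0$ in
absolute value with probability at most $e^{-t^2/2}$. By a union bound, if every coordinate of
$V\in\mathbb R^p$ has law $\mathcal N(0,n\sigma^2)$, then
\begin{equation}
\label{gauss}
\mathbb P(\|V\|_\infty\leq L)\geq1-\eta .
\end{equation}

\subsection{Proof of Proposition \ref{dual}}

\begin{proof}
By \eqref{kkt}, $\hat\beta$ is feasible, and every feasible $\beta$ satisfies
$$
\hat\beta'M(\beta-\hat\beta)=\hat\beta'g-\hat\beta'M(b-\beta)
\geq\mu|\hat\beta|-\mu|\hat\beta|=0 .
$$
Thus $\beta'M\beta\geq\hat\beta'M\hat\beta+(\beta-\hat\beta)'M(\beta-\hat\beta)$. So $\hat\beta$ is
a minimizer, and every minimizer lies in $\hat\beta+\Ker M$. Conversely, adding a vector of
$\Ker M$ changes neither the objective nor the constraint.
\end{proof}

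\subsection{A deterministic lemma}
\label{seclemma}

Let $\beta$ be either estimator of Definition~\ref{programs}, and put
$$
h=\beta-\beta^*,\qquad \delta=|\beta^*|-|\beta|,\qquad D=|h|+\delta .
$$
With $g=M(b-\beta)$ we have $h'Mh=h'M(b-\beta^*)+(\beta^*-\beta)'g$. Hence, whenever
$\|\Xi^{-1}M(b-\beta^*)\|_\infty\leq\rho$,
\begin{equation}
\label{basic}
h'Mh\leq\rho|h|+
\begin{cases}
\lambda|h| & \text{for }\tilde\beta,\text{ by the constraint in \eqref{ds}},\\
\mu\delta & \text{for }\hat\beta,\text{ by \eqref{kkt}}.
\end{cases}
\end{equation}
The next lemma is the usual last step of a sparsity inequality \cite{BTW,BRT}.

\begin{lemma}
\label{lem}
Assume $H(M,x)$ and let $r>0$. If $|h|\leq\frac{1+x}2D$ and $h'Mh\leq rD$, then
$$
h'Mh\leq\frac{4r^2W}{nc},\qquad |h|\leq\frac{2(1+x)rW}{nc}.
$$
\end{lemma}

\begin{proof}
Coordinates outside $S$ contribute zero to $D$, so $D\leq2|h_S|$ by the triangle inequality. The
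first hypothesis then gives $D\geq0$ and $|h_{S^c}|\leq x|h_S|$. By Cauchy--Schwarz and $H(M,x)$,
$$
D^2\leq4W\|h_S\|_2^2\leq\frac{4W}{nc}\,h'Mh\leq\frac{4rW}{nc}\,D .
$$
So $D\leq4rW/(nc)$, and we insert this in the two hypotheses.
\end{proof}

\subsection{Proof of Theorem \ref{onestep}}

\begin{proof}
Since $\Ker M=\Ker G$, we can write $M=KG=GK'$ for some matrix $K$. Since $X'$ and $G$ have the
same range, $GG^-X'=X'$. Hence $M(b-\beta^*)=KX'\varepsilon$, which has covariance
$\sigma^2KGK'=\sigma^2MG^-M$. The weights are positive: if $n\xi_j(A)=\|XK'e_j\|_2^2$ were zero for
a basis vector $e_j$, then $Me_j=0$ and so $X_j=0$. By \eqref{gauss}, inequality \eqref{basic}
holds with $\rho=L$ with probability at least $1-\eta$, on the event
$\|\Xi^{-1}M(b-\beta^*)\|_\infty\leq L$.

For $\hat\beta$ it reads $0\leq h'Mh\leq2LD-L|h|$. So $|h|\leq2D$, and Lemma~\ref{lem} applies with
$x=3$ and $r=2L$. For $\tilde\beta$, the vector $\beta^*$ is feasible in \eqref{ds}, so
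$\delta\geq0$ and $|h|\leq D$. The lemma applies with $x=1$ and $r=3L$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\label{secmain}

\begin{proof}
Work on the event $\|X'\varepsilon\|_\infty\leq L$, which has probability at least $1-\eta$ by
\eqref{gauss}. If $\lambda_1\geq L$, then $\beta^*$ is feasible in \eqref{pilot}, so \eqref{norm}
holds. Given \eqref{norm}, we can apply \eqref{rep} to $(b-\beta^*)/2$, and the identity
$$
M(b-\beta^*)=X'(Xb-Y)+X'\varepsilon+(M-G)(b-\beta^*)
$$
shows that $\|M(b-\beta^*)\|_\infty\leq\lambda_1+L+L/5=\rho$.

The vector $b$ is feasible in \eqref{ds}, and it makes the quadratic term in \eqref{lasso} vanish.
Comparing either estimator $\beta$ with $b$, we obtain
$$
\|\beta\|_1\leq\|b\|_1\leq\|\beta^*\|_1 .
$$
Thus $\delta\geq0$. It follows that $|h|\leq D$ and, by \eqref{basic}, that $h'Mh\leq rD$.
Lemma~\ref{lem} with $x=1$ gives
$$
\frac nm\|Zh\|_2^2\leq\frac{4r^2s}{nc},\qquad \|h\|_1\leq\frac{4rs}{nc}.
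$$
These are the stated bounds, since $L^2=2n\sigma^2\log(p/\eta)$.
\end{proof}

\subsection{Proof of Proposition \ref{counter}}

\begin{proof}
Take $\sigma=1$. In this proof $|\cdot|$ is the absolute value, and
$T_t(y)=\operatorname{sgn}(y)(|y|-t)_+$ is soft thresholding.

For (i) and (ii), let $n=p=1$, $m=2$, $X=1$ and $Z=(1,z)'$. Then $M=(1+z^2)/2$, Assumption
$H'(M,5)$ holds with $c=M$, and
$$
b=T_{\lambda_1}(Y),\qquad \tilde\beta=T_{\lambda_1+\lambda_2/M}(Y),\qquad
\hat\beta=T_{\lambda_1+\mu/M}(Y).
$$
As $\eta\to0$ we have $\mathbb P(\varepsilon<-0.96L)=\eta^{0.9216+o(1)}$. Fix $\eta$ so small that
this probability exceeds $\eta$, and work on the event $\varepsilon<-0.96L$.

First take $\beta^*=0$ and $M=100$. Condition \eqref{rep} involves only $u=0$, and all four claimed
bounds equal zero. With the printed parameters both thresholds are at most $0.12L$, so both
estimators are nonzero. This proves (i). It also proves (ii) for
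$\lambda_1=\lambda_2\leq0.95L$, since the threshold of $\tilde\beta$ is then
$1.01\lambda_1<0.96L$.

If $\lambda_1=\lambda_2>0.95L$, take instead $\beta^*=3L$ and $M=G=1$. Then $Y<2.04L$ and the
threshold exceeds $1.9L$, so $\tilde\beta\leq0.14L$. Therefore
$$
\frac1m\|Z(\tilde\beta-\beta^*)\|_2^2\geq(2.86L)^2>8L^2=16\log(1/\eta),
$$
which completes (ii).

For (iii), let $n=p$, $X=\sqrt n\,I$ and $\beta^*=e_1$, and let $Z$ consist of two copies of $X$.
Then $M=G=nI$ and $c=1$. For $j\geq2$ we have $\sqrt n\,\tilde\beta_j=T_t(\varepsilon_j)$ with
$t=\frac15\sqrt{2\log(p/\eta)}$. Hence
$$
\frac nm\|Z(\tilde\beta-\beta^*)\|_2^2\geq\#\{j\geq2:\ |\varepsilon_j|\geq t+1\}.
$$
This count is binomial with mean $p^{24/25+o(1)}$. By Chebyshev's inequality, it exceeds the claimed
bound $C_1\log(p/\eta)$ with probability tending to one.
\end{proof}

\end{document}
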